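\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convergence and Failure of\\ Fictitious Self-Play in Belief Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fictitious self-play in zero-sum stochastic games where an attacker knows the state and a defender sees only a noisy sensor. As in the \textsc{T-FP} algorithm of Hammar and Stadler, strategies are functions of the defender's belief, best responses are averaged belief by belief, and the belief is recomputed from the attacker's current average. We show that convergence depends on the sensor. For two hidden states and positive sensor densities, self-play converges in every finite-horizon game that satisfies a positivity condition on the transitions if and only if the likelihood ratio of the sensor has no atom. For any finite number of states, it suffices that the likelihood ratios have a joint density. Under the same sensor and positivity conditions, the discounted infinite-horizon game has an exact equilibrium in stationary belief-based strategies, and self-play on a truncated game learns approximate equilibria of this form. In contrast, for every finite sensor with full support, stationary self-play with exact best responses fails to converge in some instances of the intrusion prevention stopping game. Finally, we show that truncation and a small amount of artificial noise let self-play learn an $\epsilon$-equilibrium of every game in our model, whatever its sensor.
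\end{abstract}

\section{Introduction}
An automated defender of an IT infrastructure must act on alerts that reveal an intrusion only in part. A common design reduces the alerts to a \emph{belief}, the conditional probability that an intrusion is under way, and maps the belief to an action. Hammar and Stadler \cite{hs22,hs23} apply this design against an adaptive attacker. They model intrusion prevention as a stopping game and learn belief-based strategies with \textsc{T-FP}, a form of fictitious self-play. They state that the process converges to a Nash equilibrium, and their experiments show small exploitability.

The convergence theory of fictitious play \cite{brown,robinson} does not cover this process. The belief is computed from the attacker's strategy, so the same alerts lead to different beliefs in different iterations. An average taken belief by belief is therefore not a mixture of past strategies. It is not even clear that the process has an equilibrium to converge to, since a player who acts on the belief alone can be exploitable \cite{burch,sokota}.

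In this paper, we ask when self-play in belief space works. The answer is a property of the sensor. If the likelihood ratio has an atom, the defender may need to randomize in a precise proportion at a single belief, and averaging best responses need not produce that proportion. If the likelihood ratio has no atom, the sensor smooths the value function and the problem disappears.

This paper has three contributions. First, we prove that self-play in belief space converges in all finite-horizon games of our model that have a diffuse sensor and satisfy a positivity condition (Theorem~\ref{thm:pos}). Under these two conditions, we also obtain exact stationary belief-based equilibria for the infinite horizon. Second, we show that the sensor condition is necessary when there are two states, and that the exact process underlying \textsc{T-FP} fails in some instances of the game for which it was designed (Theorem~\ref{thm:neg}). Third, we give a modified process, based on truncation and artificial noise, which learns an $\epsilon$-equilibrium without either condition (Corollary~\ref{cor:noise}).

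\section{The Intrusion Prevention Use Case}\label{sec:use}
We recall the game $\Gamma$ of \cite{hs22}. The state is $0$ before an intrusion and $1$ during it. In every time-step, both players simultaneously choose to stop ($S$) or to continue ($C$). The first stop of the attacker starts the intrusion. Its second stop aborts the intrusion and ends the game. The defender has $L$ stops, the last of which ends the game. While $l$ stops remain, an ongoing intrusion is prevented with probability $\phi_l$ per step, which also ends the game.

In state $0$, the defender receives $R_{cost}/l<0$ if it stops and $0$ otherwise. In state $1$, it receives $0$ if the attacker aborts. If the attacker does not abort, the defender receives $R_{st}/l>0$ for stopping and $R_{int}<0$ for continuing. The defender sees alerts whose distribution depends on the state. The attacker sees the state, the alerts, and the defender's past actions.

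\section{Formalizing Self-Play in Belief Space}\label{sec:model}
We work with a class of one-sided partially observed stochastic games that contains $\Gamma$. We use costs in place of rewards.

\textbf{States and modes.} The hidden state lies in $\mathcal S=\{0,\dots,n-1\}$, $n\ge2$, and is initially $0$. There is also a public \emph{mode} $l$ in a finite set. In $\Gamma$, the mode is the number of remaining stops.

\textbf{Actions and transitions.} The defender and the attacker simultaneously choose $a\in\mathcal A_1$ and $u\in\mathcal A_2$ from finite sets. The next mode is a function of $l$ and $a$, written $la$. The next state is $s'$ with probability $P_l(s'|s,a,u)$, and the game ends with the remaining probability. The action $a$ is \emph{final} in mode $l$ if $P_l(\cdot|\cdot,a,\cdot)\equiv0$. The game has \emph{finite horizon} if the edges $l\to la$ of the non-final actions form an acyclic graph. The \emph{$T$-step truncation} of a game has modes $(l,t)$, where $t\le T$ counts the remaining steps and all actions are final when $t=1$.

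\textbf{Costs.} The defender minimizes, and the attacker maximizes, the expected sum of the costs $c_l(s,a,u)$, discounted by $\gamma\in(0,1)$. Unless stated otherwise, costs are scaled so that $|c_l|\le1$. We write $H=1/(1-\gamma)$.

\textbf{Sensor.} When state $s$ is entered, both players see an observation with density $f(o|s)$ with respect to a probability measure $\mu$ on a standard Borel space. The attacker also sees the state and all past actions. The sensor is \emph{positive} if $f>0$. A positive sensor is \emph{diffuse} if the vector of likelihood ratios $(f(o|s)/f(o|0))_{s\ne0}$ has a Lebesgue density on $\mathbb R^{n-1}$, or if $n=2$ and the likelihood ratio has no atom.

\begin{assumption}[Positivity]\label{ass}
The sensor is positive, and $P_l(s'|0,a,u)>0$ for all $l,s',u$ and all non-final $a$.
\end{assumption}
The transitions of $\Gamma$ satisfy this assumption once the attacker's action in state $0$ is reversed with an arbitrarily small positive probability.

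\textbf{Strategies.} Let $\mathcal B=\{b\in\Delta(\mathcal S):b(0)>0\}$, $X=\Delta(\mathcal A_1)$, $Y=\Delta(\mathcal A_2)^{\mathcal S}$, and $Z=X\times Y$. A \emph{belief-based pair} $\pi$ assigns $\pi_l(b)=(x_l(b),y_l(b))\in Z$ to each mode and belief. All strategies are Borel measurable.

\textbf{Belief update.} For $y\in Y$, define
\begin{align*}
c_l(b,a,y)=\sum_{s,u}b(s)y(u|s)c_l(s,a,u),\qquad
p_a(b,y)(s')=\sum_{s,u}b(s)y(u|s)P_l(s'|s,a,u).
\end{align*}
Let $p\circ f_o$ be the vector with entries $p(s)f(o|s)$. After action $a$ and observation $o$, the new belief is proportional to $p_a(b,y_l(b))\circ f_o$. This filter is part of the pair $\pi$. An attacker who deviates from $\pi$ does not change it, since the defender cannot see the deviation. Under Assumption~\ref{ass}, $p_a$ is strictly positive for non-final $a$, so beliefs stay in $\mathcal B$.

We extend a scalar function $v$ of the belief homogeneously with degree one, and a vector function $w$ with degree zero. We then define
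\[
Kv(p)=\int v(p\circ f_o)\,\mu(do),\qquad
\bar w(p)(s)=\int w(p\circ f_o)(s)\,f(o|s)\,\mu(do).
\]

\textbf{Best responses.} For $x\in X$ and a family $\xi=(\xi_a)_a$ of vectors in $\mathbb R^{\mathcal S}$, let
\[
Q_l(x,\xi)(s,u)=\sum_a x_a\Big[c_l(s,a,u)+\gamma\sum_{s'}P_l(s'|s,a,u)\xi_a(s')\Big].
\]
Against $\pi$, the defender faces a Markov decision process with state $(l,b)$, and the attacker faces one with state $(l,b,s)$. Their optimal values, over all history-dependent strategies, are the bounded solutions of
\begin{align}
v_l(b)&=\min_a\big\{c_l(b,a,y_l(b))+\gamma Kv_{la}(p_a)\big\},\label{eq:v}\\
w_l(b)(s)&=\max_u Q_l\big(x_l(b),(\bar w_{la}(p_a))_a\big)(s,u),\label{eq:w}
\end{align}
where $p_a=p_a(b,y_l(b))$. Here and below, the continuation terms of final actions are zero.

\textbf{Exploitability.} We set $E_l(b)=\ip{b}{w_l(b)}-v_l(b)$, and write $E(\pi)$ for this quantity at the initial mode and belief. If $E(\pi)\le\epsilon$, then $\pi$ is an $\epsilon$-Nash equilibrium among all strategies.

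\textbf{Self-play.} A \emph{run} starts from any pair $\pi_1$ and sets
\begin{equation}\label{eq:fsp}
\pi_{k+1,l}(b)=(1-\alpha_k)\pi_{k,l}(b)+\alpha_k\tilde\pi_{k,l}(b)\qquad\text{for all }l,b.
\end{equation}
The responses $\tilde\pi_k$ attain the minima and maxima in Eqs.~\ref{eq:v}--\ref{eq:w} for $\pi_k$, up to a tolerance $\epsilon_k\to0$. The step sizes satisfy $\alpha_k\in[0,1]$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. The run \emph{converges} if $E(\pi_k)\to0$.

In a game with the actions $S$ and $C$, we call a run \emph{exact} if $\epsilon_k=0$ and ties are resolved in favor of $C$. \textsc{T-FP} approximates the run with $\alpha_k=1/(k+1)$, using smoothed threshold strategies as responses.

\section{Game-Theoretic Analysis of Self-Play}
\subsection{Convergence with a Diffuse Sensor}
Let $U$ be the bounded solution of the Shapley equation
\begin{equation}\label{eq:U}
U_l(b)=\max_{y\in Y}\min_a G_a(y),\qquad
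G_a(y)=c_l(b,a,y)+\gamma KU_{la}(p_a(b,y)).
\end{equation}
The \emph{stage game} at $(l,b)$ has the cost $\Phi(x,y)=\sum_ax_aG_a(y)$.

\begin{theorem}\label{thm:pos}
Consider a game that satisfies Assumption~\ref{ass} and has a diffuse sensor $f$.
\begin{enumerate}[(A)]
\item If the horizon is finite, every run converges. Moreover, $E_{k,l}\to0$ in every mode, uniformly on compact subsets of $\mathcal B$.
\item Let the horizon be finite, and let $f^j$ be positive sensors with $f^j(\cdot|s)\to f(\cdot|s)$ in $L^1(\mu)$ for all $s$. For each $j$, take a run $(\pi^j_k)_k$ in the game with sensor $f^j$, where $\alpha_k$ and $\epsilon_k$ do not depend on $j$. Then $\lim_j\limsup_kE(\pi_k^j)=0$.
\item For any horizon, there is a belief-based pair with $E_l(b)=0$ for all $l$ and $b$. Every Borel selection of saddle points of the stage games is such a pair.
\item For any horizon and each $T$, take a run in the $T$-step truncation. Let $\pi^{T}_k$ be the stationary pair of the original game that plays, in mode $l$, what iterate $k$ prescribes in mode $(l,T)$. Then $\lim_T\limsup_kE(\pi_k^{T})=0$.
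\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:A} and \ref{app:B}.
\end{proof}

The proof rests on the following observation. When later play is nearly optimal, the vector $\bar w(p)$, which tells the attacker what each state is worth, is nearly a supergradient of the concave function $KU$ at $p$. At a kink of $KU$ there are many supergradients, and the defender may need a particular one. A diffuse sensor removes all kinks. The attacker's response then becomes a conditional-gradient step in the stage game, and we show that these steps converge even though the gradient is merely continuous.

Part (B) applies to increasingly fine quantizations of a diffuse sensor. It offers a possible explanation of the experiments in \cite{hs22}, where Gaussian mixtures are discretized into $9000$ values.

\subsection{Failure when the Likelihood Ratio Has an Atom}
\begin{theorem}\label{thm:neg}
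Let $n=2$ and $\gamma\in(0,1)$, and let the sensor be positive.
\begin{enumerate}[(A)]
\item If the likelihood ratio has an atom, there is a two-step game with this sensor that satisfies Assumption~\ref{ass} and in which every exact run has $\liminf_kE(\pi_k)>0$.
\item Let the sensor be finite, and let $\rho_0$ be the probability in state $0$ that the likelihood ratio takes its largest value. Consider the infinite-horizon game $\Gamma$ with
\[
L=1,\quad\phi_1=1,\quad R_{st}=1,\quad R_{int}=-1,\quad R_{cost}\le-100/\rho_0 .
\]
The exact run with $\alpha_k=1/(k+1)$, started from the pair that always continues, has $\limsup_kE(\pi_k)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:C} and \ref{app:D}.
\end{proof}

Part (B) includes all finite positive sensors that are totally positive of order two, which is the condition used in \cite{hs22}. The convergence statement for \textsc{T-FP} in \cite{hs22} therefore does not hold for the exact process in general. Theorems~\ref{thm:pos}.A and \ref{thm:neg}.A together give a characterization.

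\begin{corollary}
Fix a positive sensor for two states. All runs converge in all finite-horizon games that have this sensor and satisfy Assumption~\ref{ass} if and only if the likelihood ratio has no atom.
\end{corollary}

\subsection{Restoring Convergence through Noise}\label{sec:noise}
A simulator knows the hidden state, so it can supply a weak diffuse sensor that does not exist in the real system. Take any game of Section~\ref{sec:model}, without Assumption~\ref{ass}. For $\eta\in(0,1)$ and $T\ge1$, proceed as follows.
\begin{enumerate}[1)]
\item For non-final actions, replace $P_l$ by $(1-\eta)P_l+\eta/n$. Replace $f$ by $(1-\eta)f+\eta$.
\item In state $s$, append to the observation an independent Gaussian vector with law $N(\eta\mathbf e_s,I_{n-1})$. Here $\mathbf e_0=0$ and $\mathbf e_1,\dots,\mathbf e_{n-1}$ is the standard basis.
\item Run self-play in the $T$-step truncation of the modified game, and form $\pi_k^T$ as in Theorem~\ref{thm:pos}.D.
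\item In the original game, each player follows $\pi_k^T$ with the filter of the modified game, and feeds the filter its own $N(0,I_{n-1})$ noise in place of the Gaussian observation.
\end{enumerate}

\begin{corollary}\label{cor:noise}
Let $\epsilon\in(0,1)$ and $\eta=\epsilon/(24H^2)$. For all sufficiently large $T$, and then for all sufficiently large $k$, the strategies of step 4 form an $\epsilon$-Nash equilibrium of the original game.
\end{corollary}
\begin{proof}
The modified game satisfies Assumption~\ref{ass}. Its vector of log-likelihood ratios has an independent nondegenerate Gaussian summand, so its sensor is diffuse. By Theorem~\ref{thm:pos}.D, we eventually have $E(\pi_k^T)\le\epsilon/2$ in this game.

Compare it with the original game, supplied with public $N(0,I_{n-1})$ noise. The laws of one transition and observation differ by at most $3\eta$ in total variation. By coupling, the expected cost of any pair of history-dependent strategies differs by at most $\sum_{t\ge0}2\gamma^t\cdot3\eta t\le6\eta H^2$. The exploitability thus grows by at most $12\eta H^2=\epsilon/2$. Each player's guarantee holds against opponents who see its noise, and hence also against opponents who do not.
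\end{proof}

The corollary covers $\Gamma$, after scaling the rewards, for every $L$ and every alert distribution.

\subsection{Discussion of the Results}
Our results have three limits. First, they are asymptotic and give no rate. Second, Theorem~\ref{thm:pos}.A requires a finite horizon. For the infinite horizon, we learn stationary strategies through a truncation. Third, Theorem~\ref{thm:neg}.B concerns exact responses and intrusions that last one step. It makes no claim about the parameter values, or the fixed smoothing, in the experiments of \cite{hs22}.

\section{Related Work}
\subsection{Fictitious Play in Dynamic Games}
Robinson \cite{robinson} proved that fictitious play converges in zero-sum matrix games. Heinrich, Lanctot, and Silver \cite{heinrich} carry this over to extensive-form games by weighting history-based strategies with reach probabilities. For games with an observed state, convergent variants are given in \cite{perolat,leslie,sayin,baudin}. In all these works, the argument of a strategy keeps its meaning throughout learning. In Eq.~\ref{eq:fsp}, it depends on the current strategy of the attacker.

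We borrow three ideas from this literature. Induction over stages is used for multistage games in \cite{perolat}. The passage to continuous time follows Bena\"im, Hofbauer, and Sorin \cite{bhs}. The limiting stage dynamics is the generalized fictitious play of Hammond \cite{hammond}, and we analyze it with the gap function that Hofbauer and Sandholm \cite{stable} use for continuously differentiable vector fields. Our vector field is only continuous, so Lemma~\ref{lem:flow} needs a separate proof.

\subsection{Belief-Based Strategies in Games with Asymmetric Information}
The Shapley equation and the concavity of the value are standard for one-sided games \cite{horak}. The informed player is known to have an optimal belief-based strategy \cite{kartik}. The uninformed player is usually given a vector of promised values as additional memory \cite{demeyer,horak}, and the description of these vectors as supergradients comes from that line of work. In general dynamic games, belief-based equilibria need not exist \cite{tang}.

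In imperfect-information games, it is well known that solving a subgame from the belief alone is unsafe \cite{burch}. Theorem~\ref{thm:neg}.A adapts this phenomenon to an arbitrary sensor with an atom. Known remedies add value constraints \cite{burch}, sample an iteration of a regret minimizer \cite{rebel}, or regularize the payoffs. The last approach, due to Sokota et al.\ \cite{sokota}, is the closest to ours. They show that entropy-regularized equilibria can be computed on public beliefs.

Our work differs in two respects. First, we give a condition on the sensor under which beliefs suffice exactly, without regularization or extra memory. Second, we analyze the learning process in Eq.~\ref{eq:fsp}, for which we know of no earlier convergence theorem or counterexample.

\section{Conclusion and Future Work}
For finite-horizon games with two hidden states that satisfy a positivity condition, self-play in belief space is guaranteed to converge exactly when the likelihood ratio of the sensor has no atom. Finite alert distributions violate this condition, and the exact process can fail in the intrusion prevention game itself. Truncation and artificial noise restore the guarantee at an arbitrarily small cost.

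Three questions remain. We do not know whether the stationary process converges in $\Gamma$ when the sensor is diffuse. We have no necessary and sufficient sensor condition for more than two states. Finally, the rate of convergence is open.

\appendices
\section{Proof of Theorem \ref{thm:pos}.A--B}\label{app:A}
We say that a vector $\omega$ \emph{dominates} a function $g$ on $\mathbb R^{\mathcal S}_+$ if $\ip{p}{\omega}\ge g(p)$ for all $p\ge0$. We use three facts about a concave function on an open convex set \cite[\S25]{rock}:
\begin{itemize}
\item It is differentiable almost everywhere, and in dimension one outside a countable set.
\item It is differentiable at a point if and only if it has a unique supergradient there.
\item If it is differentiable everywhere, its gradient is continuous.
\end{itemize}

\begin{lemma}\label{lem:value}
The functions $U_l$ and $KU_l$ are concave, homogeneous, and $H$-Lipschitz in the $\ell^1$ norm. If each $\xi_a$ dominates $KU_{la}$, then $\max_uQ_l(x,\xi)(\cdot,u)$ dominates $U_l$ for every $x\in X$. For every belief-based pair, $v_l\le U_l$ and $w_l(b)$ dominates $U_l$.
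\end{lemma}
\begin{proof}
The operator in Eq.~\ref{eq:U} is a $\gamma$-contraction. It preserves homogeneity, and it preserves the Lipschitz bound because $K$ does and $1+\gamma H=H$. It also preserves concavity. Indeed, $\min_aG_a$ is a concave function of $q(s,u)=b(s)y(u|s)$, and it is maximized over all $q\ge0$ with $\sum_uq(s,u)=b(s)$. Iterating from $0$ gives the first claim.

For the second claim, let $y'$ attain the maximum in Eq.~\ref{eq:U} at $b'$. Then
\[
U_l(b')\le\sum_ax_a\big[c_l(b',a,y')+\gamma\ip{p_a(b',y')}{\xi_a}\big]
=\sum_{s,u}b'(s)y'(u|s)Q_l(x,\xi)(s,u)\le\sum_sb'(s)\max_uQ_l(x,\xi)(s,u).
\]
Comparing Eqs.~\ref{eq:v} and \ref{eq:U} gives $v_l\le U_l$. Finally, if all values of $w_l$ dominate $U_l$, then all values of $\bar w_l$ dominate $KU_l$. Value iteration for Eq.~\ref{eq:w}, started from the constant $H$, therefore preserves domination.
\end{proof}

A superscript $j$ refers to the game with sensor $f^j$. The case $f^j=f$ is allowed.

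\begin{lemma}\label{lem:smooth}
The function $KU_l$ is continuously differentiable on the open positive orthant. Moreover, let $v^j$ and $w^j$ be Borel functions on $\mathcal B$, bounded by $H$, such that $v^j\le U^j_l$ and every $w^j(b)$ dominates $U_l^j$. Assume that $\ip{b}{w^j(b)}-v^j(b)\to0$ locally uniformly on $\mathcal B$. If $p_j\to p$ and $p$ is strictly positive, then
\[
K^jv^j(p_j)\to KU_l(p)\qquad\text{and}\qquad\bar w^j(p_j)\to\nabla KU_l(p).
\]
\end{lemma}
\begin{proof}
By homogeneity, $U_l$ is differentiable at a strictly positive $q$ if the concave function $r\mapsto U_l(1,r)$ is differentiable at $(q(s)/q(0))_{s\neq0}$. Since $f$ is diffuse, $U_l$ is thus differentiable at $p\circ f_o$ for $\mu$-almost every $o$. By dominated convergence, the derivative of $KU_l$ at $p$ in direction $d$ is $\int\ip{\nabla U_l(p\circ f_o)}{d\circ f_o}\mu(do)$. This is linear in $d$, so the supergradient is unique. The first claim follows.

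The Lipschitz bound gives $|K^jU_l(p)-KU_l(p)|\le H\sum_sp(s)\|f^j(\cdot|s)-f(\cdot|s)\|_1$. By contraction, $U^j\to U$ and $K^jU^j\to KU$ uniformly on bounded sets. We have
\[
K^jv^j(p_j)\le K^jU^j_l(p_j)\le\ip{p_j}{\bar w^j(p_j)}.
\]
The difference of the outer terms is the integral of $\ip{q}{w^j(q)}-v^j(q)$ at $q=p_j\circ f^j_o$. Every subsequence has a further subsequence along which $f^j\to f$ almost everywhere, and along it the integrand tends to $0$ almost everywhere. The integrand is bounded by $2H\|p_j\circ f_o^j\|_1$, which converges in $L^1(\mu)$. Hence the difference tends to $0$, and all three terms tend to $KU_l(p)$.

Each $\bar w^j(p_j)$ dominates $K^jU_l^j$. Any limit point $\omega$ of this bounded sequence therefore dominates $KU_l$ and satisfies $\ip p\omega=KU_l(p)$. Thus $\omega$ is a supergradient at $p$, and $\omega=\nabla KU_l(p)$.
\end{proof}

Fix $l$ and $b\in\mathcal B$. By Assumption~\ref{ass} and Lemma~\ref{lem:smooth}, each $G_a$ is concave and continuously differentiable in a neighborhood of $Y$. For $z=(x,y)\in Z$, define the vector field $F$ and the \emph{stage gap} $V$ by
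\[
F(z)=\big((G_a(y))_a,\,-\nabla_y\Phi(x,y)\big),\qquad V(z)=\max_{z'\in Z}\ip{F(z)}{z-z'}\ge0 .
\]
The stage gap vanishes exactly at the saddle points of $\Phi$. With $\xi_a=\nabla KU_{la}(p_a(b,y))$, we have $\partial\Phi/\partial y(u|s)=b(s)Q_l(x,\xi)(s,u)$. Homogeneity gives $\ip{\nabla_y\Phi}{y}=\Phi$, and hence
\begin{equation}\label{eq:V}
V(z)=\sum_sb(s)\max_uQ_l(x,\xi)(s,u)-\min_aG_a(y)\le2H .
\end{equation}
The stage gap is jointly continuous in $(b,z)$.

\begin{lemma}\label{lem:flow}
Let $z_t=(x_t,y_t)$, $t\in[0,\tau]$, be a Lipschitz path in $Z$. Assume that $z_t+\dot z_t\in Z$ and $-\ip{F(z_t)}{\dot z_t}=V(z_t)$ for almost every $t$. Then $V(z_\tau)\le V(z_0)/(1+\tau)$.
\end{lemma}
\begin{proof}
Write $F_t=F(z_t)$ and $V_t=V(z_t)$. We do not know that $V_t$ is absolutely continuous, so we estimate its averages. Fix $\sigma<\tau$ and let $m(t)=\ip{F_\sigma}{z_\sigma-z_t}$. Since $z_t+\dot z_t\in Z$, we have $m+\dot m\le V_\sigma$, so $m(\sigma+h)\le(1-e^{-h})V_\sigma$. Therefore
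\begin{equation}\label{eq:avg}
\int_\sigma^{\sigma+h}V_t\,dt\le(1-e^{-h})V_\sigma-\int_\sigma^{\sigma+h}\ip{F_t-F_\sigma}{\dot z_t}\,dt .
\end{equation}
Define $\ell_a(t)=\ip{\nabla G_a(y_\sigma)}{y_t-y_\sigma}$ and $D_a(t)=G_a(y_\sigma)+\ell_a(t)-G_a(y_t)$. Concavity gives $D_a\ge0$, and differentiability gives $D_a(t)=o(t-\sigma)$. For almost every $t$,
\begin{align*}
\ip{F_t-F_\sigma}{\dot z_t}
&=\ip{\ell-D}{\dot x_t}-\ip{x_t}{\dot\ell-\dot D}+\ip{x_\sigma}{\dot\ell}\\
&=\frac{d}{dt}\ip{x_t}{D}+\Big[\ip{\ell}{\dot x_t}-\ip{x_t-x_\sigma}{\dot\ell}-2\ip{D}{\dot x_t}\Big].
\end{align*}
The first term has a nonnegative integral over $[\sigma,\sigma+h]$, because $D(\sigma)=0$. The integral of the bracket is $O(h^2)$, uniformly in $\sigma$. If $\sigma$ is a Lebesgue point of $\dot z$, this integral is $o(h^2)$. Indeed, the first two inner products both integrate to $\frac{h^2}2\ip{\dot\ell(\sigma)}{\dot x_\sigma}+o(h^2)$, and the third integrates to $o(h^2)$.

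By Eq.~\ref{eq:avg}, the functions $W_h(\sigma)=2h^{-2}\int_\sigma^{\sigma+h}(V_t-V_\sigma)\,dt$ are uniformly bounded above, and $\limsup_{h\to0}W_h(\sigma)\le-V_\sigma$ for almost every $\sigma$. Since $V_t$ is continuous, $\int_{t_1}^{t_2}W_h\,d\sigma\to V_{t_2}-V_{t_1}$ for $t_1<t_2<\tau$. Fatou's lemma yields $V_{t_2}-V_{t_1}\le-\int_{t_1}^{t_2}V_\sigma\,d\sigma$, and continuity extends this to $t_2=\tau$. Hence $V_t$ is non-increasing and $V_\tau-V_0\le-\tau V_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}.A--B]
In the setting of part (B), we prove the following claim for every mode $l$: there are integers $\kappa_j\to\infty$ such that $E^j_{k_j,l}\to0$ locally uniformly for every choice of $k_j\ge\kappa_j$. The claim implies (B). It implies (A) when we take the same sensor and the same run for all $j$.

We use induction along the acyclic graph of modes. Let $\kappa'_j\to\infty$ satisfy the claim for all successors of $l$. If $l$ has no successor, any such sequence will do. Choose $\kappa_j$ so that $\sum_{\kappa'_j\le k<\kappa_j}\alpha_k\ge j$.

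Suppose that, along a subsequence, $i_j\ge\kappa_j'$, $b_j\to b\in\mathcal B$, and $\pi^j_{i_j,l}(b_j)\to z=(x,y)$. By Lemmas~\ref{lem:value} and \ref{lem:smooth}, the continuation terms in Eqs.~\ref{eq:v}--\ref{eq:w} tend to $KU_{la}(p_a(b,y))$ and $\nabla KU_{la}(p_a(b,y))$. With $F$ and $V$ taken at $(l,b)$, Eq.~\ref{eq:V} and $\epsilon_{i_j}\to0$ give
\begin{equation}\label{eq:lim}
E^j_{i_j,l}(b_j)\to V(z)\qquad\text{and}\qquad\ip{F(z)}{z-\tilde\pi^j_{i_j,l}(b_j)}\to V(z).
\end{equation}

If the claim fails, then along a subsequence there are $k_j\ge\kappa_j$ and $b_j\to b\in\mathcal B$ with $E^j_{k_j,l}(b_j)\ge\epsilon>0$. Fix $\tau>2H/\epsilon$. Interpolate the iterates $\pi^j_{k,l}(b_j)$ linearly, letting step $k$ take time $\alpha_k$. Let $z^j_t$, $t\in[0,\tau]$, be the piece of this path that ends at iterate $k_j$. For $j>\tau$, it involves only iterations $k\ge\kappa_j'$.

Let $\tilde z^j_t\in Z$ be the response in use at time $t$. Since $\alpha_k\to0$, we have $\dot z^j_t=\tilde z^j_t-z^j_t+o(1)$ uniformly. Along a further subsequence, $z^j$ converges uniformly to a Lipschitz path $z$, and $\tilde z^j$ converges weakly in $L^2$ to $z+\dot z$. As $Z$ is convex and closed, $z_t+\dot z_t\in Z$ almost everywhere.

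By Eq.~\ref{eq:lim}, $\ip{F(z_t)}{z_t-\tilde z^j_t}\to V(z_t)$ for each $t$. These functions are bounded, so their pointwise and weak limits agree. Hence $-\ip{F(z_t)}{\dot z_t}=V(z_t)$ almost everywhere. Lemma~\ref{lem:flow} gives $V(z_\tau)\le2H/(1+\tau)<\epsilon$. But Eq.~\ref{eq:lim} also gives $V(z_\tau)=\lim_jE^j_{k_j,l}(b_j)\ge\epsilon$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:pos}.C--D}\label{app:B}
In this appendix the sensor is always $f$, and the graph of modes may have cycles.

\begin{lemma}\label{lem:verify}
Let $\pi^j$ be belief-based pairs whose stage gaps $V(\pi^j_l(b))$ tend to $0$ locally uniformly in $b$, in every mode. Then $E^j_l\to0$ locally uniformly in every mode.
\end{lemma}
\begin{proof}
For $(x,y)=\pi^j_l(b)$ and $\xi$ as in Eq.~\ref{eq:V}, let
\[
\omega^j_l(b)(s)=\max_uQ_l(x,\xi)(s,u),\qquad\nu^j_l(b)=\min_aG_a(y).
\]
The gradient of a concave homogeneous function dominates that function. Hence $\omega^j_l(b)$ dominates $U_l$ by Lemma~\ref{lem:value}. Also, $\nu^j_l\le U_l$, and $\ip b{\omega^j_l(b)}-\nu_l^j(b)$ is the stage gap. Thus Lemma~\ref{lem:smooth} applies to $\nu_l^j$ and $\omega_l^j$.

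Let $v^j,w^j$ be the best response values against $\pi^j$, and define
\[
M=\sup_{l,\;b\in\mathcal B}\ \limsup_{j\to\infty,\;b'\to b}\ \max\big\{\|w^j_l(b')-\omega^j_l(b')\|_\infty,\ |v^j_l(b')-\nu^j_l(b')|\big\}\le2H.
\]
Take $b_j\to b$ along a subsequence on which $\pi^j_l(b_j)$ converges. For a non-final $a$, the vectors $p_j=p_a(b_j,y^j_l(b_j))$ converge to a strictly positive $p$. Since $p_j\circ f_o\to p\circ f_o$ for every $o$, Fatou's lemma gives $\limsup_j\|\bar w^j_{la}(p_j)-\bar\omega^j_{la}(p_j)\|_\infty\le M$. By Lemma~\ref{lem:smooth},
\[
\limsup_j\|\bar w^j_{la}(p_j)-\nabla KU_{la}(p_j)\|_\infty\le M.
\]
In the same way, $\limsup_j|Kv^j_{la}(p_j)-KU_{la}(p_j)|\le M$. Inserting these bounds in Eqs.~\ref{eq:v}--\ref{eq:w} gives $M\le\gamma M$. Hence $M=0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}.C]
Each stage game is continuous and convex-concave on a compact convex set, so it has a saddle point. The saddle points are the zeros of the jointly continuous function $V$, so a Borel selection $\pi$ exists. For any such selection, apply Lemma~\ref{lem:verify} to the constant sequence $\pi^j=\pi$.
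\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}.D]
Let $U^T_l$ and $V^T$ be the value and the stage gap of the truncation in mode $(l,T)$. The values $U^T$ are the iterates of the operator in Eq.~\ref{eq:U}, so $U^T\to U$ uniformly on bounded sets. If $p_T\to p$ with $p$ strictly positive, every limit point of $\nabla KU_l^{T-1}(p_T)$ is a supergradient of $KU_l$ at $p$, and so equals $\nabla KU_l(p)$. Hence $V^T\to V$ uniformly on compact subsets of $\mathcal B\times Z$.

For fixed $T$, part (A) and Eq.~\ref{eq:lim} show that $V^T(\pi^T_{k,l}(b))\to0$ locally uniformly as $k\to\infty$. If (D) fails, we can therefore choose $\epsilon>0$, $T_j\to\infty$, and $k_j$ such that $\pi^j=\pi^{T_j}_{k_j}$ satisfies $E(\pi^j)>\epsilon$, while $V^{T_j}(\pi^j_l(b))\le1/j$ whenever $b(0)\ge1/j$. This contradicts Lemma~\ref{lem:verify}.
\end{proof}

\section{Proof of Theorem \ref{thm:neg}.A}\label{app:C}
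\begin{proof}
Let $\mathrm{LR}=f(o|1)/f(o|0)$ have an atom at $\lambda$, with mass $\rho_s>0$ in state $s$. Consider the test that stops if $\mathrm{LR}>\lambda$ and tosses a fair coin if $\mathrm{LR}=\lambda$. Let $q_0>0$ be its false alarm probability and $q_1>0$ its miss probability. Define $e^*\in(0,1)$ by $q_1(1-e^*)=\lambda q_0e^*$, and let $\eta=\frac12\min\{e^*,1-e^*\}$.

In the first step of the game there are no costs, and the defender's action has no effect. The next state is $1$ with probability $1-\eta$ if the attacker stops, and with probability $\eta$ if it continues. In the second and last step, the defender pays $q_1$ for stopping in state $0$, pays $q_0$ for continuing in state $1$, and pays nothing otherwise. Assumption~\ref{ass} holds.

The randomized test costs $q_0q_1$ in both states. Hence the defender's best response value is always at most $\gamma q_0q_1$. This test is also Bayes optimal for the prior $e^*$, so every test costs at least $q_0q_1$ under that prior.

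The exact response in the second step stops if and only if $q_0b(1)>q_1b(0)$. This rule does not depend on $k$, so the averaged strategy converges to it uniformly. Combined with any filter, the rule has the form $\mathrm{LR}>\lambda'$. Its error probabilities satisfy either $q_0'\ge q_0+\rho_0/2$ and $q_1'\le q_1-\rho_1/2$, or $q_0'\le q_0-\rho_0/2$ and $q_1'\ge q_1+\rho_1/2$. In both cases, its costs in the two states differ by
\[
|q_1q_0'-q_0q_1'|\ge(q_1\rho_0+q_0\rho_1)/2 .
\]
The attacker can move the prior from $e^*$ by $\eta$ in either direction. Therefore $\liminf_kE(\pi_k)\ge\gamma\eta(q_1\rho_0+q_0\rho_1)/2>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:neg}.B}\label{app:D}
Here the defender's response changes with $k$, so its average can randomize. We show that the belief moves too much between iterations for the stopping probability to settle.

Merge observations with equal likelihood ratios. Let $o^*$ have the largest ratio and let $\rho_s=f(o^*|s)$. Write $\theta=-R_{cost}\ge100$ and $\epsilon=1/(\rho_0\theta)\le1/100$. We describe a belief by its odds $r=b(1)/b(0)$. In iteration $k$, let $x_k(r)$ be the probability that the defender stops, $d_k(r)$ the probability that the attacker aborts, and $e_k$ the probability that it starts. All three are at most $1-1/k$, so the filter is well defined.

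The probability $e_k$ does not depend on $r$. Indeed, if this holds in iteration $k$, then $\phi_1=1$ makes the next odds equal to $e_kf(o|1)/((1-e_k)f(o|0))$, whatever $r$ is. Since $x_k(r)<1$, the attacker's response in state $0$ is then the same for all $r$.

Let $\Lambda_k$ be the defender's optimal cost from the next step on, given that it continues in state $0$. It is the fixed point of the monotone map
\[
\Psi_k(\Lambda)=\sum_o\min\big\{\theta(1-e_k)f(o|0)-m_o,\ \ m_o+\gamma(1-e_k)f(o|0)\Lambda\big\},
\]
which has Lipschitz constant at most $\gamma(1-e_k)$. Here $m_o=e_kf(o|1)(1-d_k)$, with $d_k$ evaluated at the odds that follow $o$. The responses at odds $r$ are
\begin{equation}\label{eq:resp}
\text{defender stops}\iff2r(1-d_k(r))>\theta-\gamma\Lambda_k,\qquad
\text{attacker aborts}\iff x_k(r)>\tfrac12 .
\end{equation}
Define $e^*,\Lambda^*\in(0,1)$ and $r^*$ by
\[
\Lambda^*=e^*+\gamma(1-e^*)\Lambda^*,\qquad
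r^*=\frac{e^*\rho_1}{(1-e^*)\rho_0}=\frac{\theta-\gamma\Lambda^*}2 .
\]
A solution exists by the intermediate value theorem, and
\begin{equation}\label{eq:estar}
\frac1{1-e^*}=1+\frac{r^*\rho_0}{\rho_1}\ge1+\frac{\rho_0(\theta-1)}2\ge\frac1{2\epsilon}.
\end{equation}
For $r>0$, write $\delta(r)=1-r^*/r$.

\begin{lemma}\label{lem:Lambda}
We have $\Lambda_k\le\Lambda^*-(1-\gamma)|e_k-e^*|$. The defender's response stops at $r$ only if $r>r^*$ and $d_k(r)<\delta(r)$.
\end{lemma}
\begin{proof}
Consider the rule that stops with probability $x\le1/2$ after $o^*$ and continues otherwise. It gives $\Psi_k(\Lambda^*)\le(1-e_k)C_0+e_kC_1$, where
\[
C_0=\rho_0x\theta+(1-\rho_0x)\gamma\Lambda^*,\qquad C_1=1-2\rho_1x .
\]
By the definition of $e^*$, we have $(1-e^*)C_0+e^*C_1=\Lambda^*$ for every $x$. Also, $C_1-C_0\ge1-\gamma$ for $x=0$, and $C_1-C_0\le-1$ for $x=1/2$. Choose $x=0$ if $e_k\le e^*$ and $x=1/2$ otherwise. This yields $\Psi_k(\Lambda^*)\le\Lambda^*-(1-\gamma)|e_k-e^*|$. As $\Psi_k$ is a monotone contraction, $\Lambda_k\le\Psi_k(\Lambda^*)$. The second claim follows from Eq.~\ref{eq:resp} and $\Lambda_k\le\Lambda^*$.
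\end{proof}

\begin{lemma}\label{lem:abort}
Fix $r$ and $j$. If no response of the defender before iteration $j$ stops at $r$, then $d_j(r)=0$. Otherwise, $jd_j(r)\le2\delta(r)i+3$, where $i<j$ is the last iteration in which the response stops at $r$.
\end{lemma}
\begin{proof}
Let $N_j=jd_j(r)$, which counts the earlier aborts, and let $M_j=2jx_j(r)-j$. Then $M_1=-1$. The integer $M_j$ rises by one when the defender stops and falls by one otherwise, and the attacker aborts exactly when $M_j>0$. This proves the first claim. It also gives $M_j\le N_j+1$ by induction.

By Lemma~\ref{lem:Lambda}, $N_{i+1}\le N_i+1\le\delta(r)i+1$. Between iterations $i+1$ and $j$, the counter $M$ only falls, so at most $N_{i+1}+1$ further aborts occur. Hence $N_j\le2N_{i+1}+1\le2\delta(r)i+3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}.B]
Assume that $E(\pi_k)\to0$. We derive a contradiction in four steps.

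\emph{Step 1: the defender stops with a small positive probability.} The defender's best response value at the start is $\gamma\Lambda_k\le\gamma\Lambda^*$. An attacker that starts with probability $e^*$ in every step and never aborts guarantees $\gamma\Lambda^*$, since always continuing is optimal against it. Both best response values therefore tend to $\gamma\Lambda^*$, and $e_k\to e^*$ by Lemma~\ref{lem:Lambda}.

For large $k$, every observation other than $o^*$ thus leads to odds below $r^*$, where $x_k=d_k=0$. Let $r_k$ be the odds that follow $o^*$, and let $\delta_k=\delta(r_k)$. Since $x_k(0)=0$, the attacker gains at least $\gamma\rho_0\theta x_k(r_k)$ by never starting, and at least $\gamma(1-2\rho_1x_k(r_k))$ by starting at once. As $\Lambda^*<1$, for all large $k$ we get
\begin{equation}\label{eq:small}
0<x_k(r_k)\le\epsilon .
\end{equation}
By Lemma~\ref{lem:Lambda}, it follows that $r_k>r^*$, and hence that $\delta_k>0$ and $e_k>e^*$.

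\emph{Step 2: choice of an iteration.} Since $e^*<1$, the attacker's response is infinitely often not to start. In such an iteration, $r_{k+1}/r_k=1-1/(k(1-e_k)+1)$, and $r_{k+1}>r^*$ implies $\delta_k>1/(k(1-e_k)+1)$. By Eq.~\ref{eq:estar}, $\limsup_kk\delta_k\ge1/(2\epsilon)$.

Hence there are arbitrarily large $k$ with $k\delta_k\ge1/(4\epsilon)$ and $j\delta_j\le2k\delta_k$ for all $j\in[k/2,k]$. (If the upper limit is finite, take terms close to it. Otherwise, take record values.) Fix such a $k$ and write $\delta=\delta_k$. Then
\[
1/k\le4\epsilon\delta\qquad\text{and}\qquad\delta_j\le4\delta\quad\text{for }j\in[k/2,k].
\]

\emph{Step 3: the threshold barely moves.} Let $j\in[k/2,k]$. Lemma~\ref{lem:abort} gives $d_j(r_j)\le2\delta_j+3/j\le9\delta$. In $\Psi_j(\Lambda^*)$, the costs of continuing sum to at least
\[
e_j+\gamma(1-e_j)\Lambda^*-d_j(r_j)\ge\Lambda^*-9\delta.
\]
Stopping can be cheaper only after $o^*$, where it saves at most $2\big(e_j\rho_1-(1-e_j)\rho_0r^*\big)=2e_j\rho_1\delta_j\le8\delta$. Thus $\Psi_j(\Lambda^*)\ge\Lambda^*-17\delta$. By Eq.~\ref{eq:estar}, the Lipschitz constant of $\Psi_j$ is at most $1/2$. Hence $\Lambda^*-\Lambda_j\le34\delta$, and
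\begin{equation}\label{eq:thr}
\theta-\gamma\Lambda_j\le2r^*\big(1+\tfrac{34}{99}\delta\big).
\end{equation}

\emph{Step 4: the defender stops too often.} By Eq.~\ref{eq:small}, at most $\epsilon k$ responses before iteration $k$ stop at the odds $r_k$. By Eq.~\ref{eq:resp}, all aborts at $r_k$ up to iteration $k$ occur in iterations below $2\epsilon k$. Lemma~\ref{lem:abort}, applied in iteration $\lceil2\epsilon k\rceil$, bounds their number by $4\epsilon\delta k+3$. For $j\in[k/2,k]$, we obtain
\[
d_j(r_k)\le8\epsilon\delta+6/k\le32\epsilon\delta\le\delta/3,
\]
and therefore
\[
2r_k(1-d_j(r_k))\ge2r^*\,\frac{1-\delta/3}{1-\delta}\ge2r^*\big(1+\tfrac23\delta\big).
\]
By Eqs.~\ref{eq:resp} and \ref{eq:thr}, the defender's response stops at $r_k$ in every iteration $j\in[k/2,k]$. Thus $x_k(r_k)\ge1/2-1/k$, which contradicts Eq.~\ref{eq:small}.
\end{proof}

\end{document}
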